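# The Stochastic Processes Definable by Bayesian Logic Programs

Claude

*Autonomous unpublished manuscript*

A Bayesian logic program with functors describes infinitely many random variables by finitely many tables, and so it describes a stochastic process. We determine exactly which processes arise when the domains are finite. Without combining rules, they are the processes whose probabilities lie, computably, in a finitely generated semiring of nonnegative reals. The rules noisy_or and max add exactly the power of the halting problem, and averaging adds exactly division by integers. The criterion settles natural cases, with unexpected outcomes. Without averaging, Laplace's rule of succession cannot be defined, whatever real numbers the tables contain, but Jeffreys' rule can. We classify all Dirichlet priors in this way. We also show that the coding of an irrational rotation is definable if and only if the rotation number is algebraic.

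## 1. Introduction

Bayesian logic programs, introduced by Kersting and De Raedt [KD01], generate a Bayesian network from definite clauses. The atoms of the least Herbrand model are the random variables, and each clause carries one table that all of its instances share. When functors are present the network may be infinite. Kersting and De Raedt observe that a program then represents a discrete-time process whose present may depend on its whole past, and they exhibit dynamic Bayesian networks as a special case [KD01, Section 7].

The converse question does not seem to have been asked: *which processes can be represented?* One might expect all computable ones, because definite clauses can simulate any machine. However, a well-defined program has finitely many tables and gives every atom finitely many ancestors. It can compute for as long as it likes, but it cannot toss a coin until heads appears. In the other direction, the ancestors of an atom need not be computable, so a program may exceed what any sampling algorithm can do.

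Our main result, Theorem 3.3, accounts for both effects exactly. It gives necessary and sufficient conditions for definability with arbitrary real table entries and arbitrarily many hidden atoms. The conditions have three parts:

- an *arithmetic* one: the probabilities are polynomials in finitely many reals;
- a *geometric* one: the positive probabilities all stay positive when these reals are moved slightly, respecting their algebraic relations;
- a *computational* one: the polynomials can be computed, possibly only in the limit.

The combining rules determine which coefficients and which notion of computation are allowed. None of the three parts can be omitted.

Section 2 gives an example and fixes notation. Section 3 states the characterization, and Sections 4 and 5 prove it. Section 6 applies it to concrete processes. Section 7 shows that all restrictions disappear if atoms may have infinitely many parents. Related work follows in Section 8, and the appendix states the classical results that we use.

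## 2. Preliminaries

### 2.1. A motivating example: learning a frequency

Suppose that individuals are tested, one after another, for a gene of unknown frequency. After $i$ positive results in $n$ tests, the next result is positive with probability

$$\frac{i+1}{n+2}\quad\text{(Laplace's uniform prior)}\qquad\text{or}\qquad\frac{i+1/2}{n+1}\quad\text{(Jeffreys' prior)}.$$

Either formula determines a binary process. Each involves infinitely many different conditional probabilities, so neither can be entered into a table directly. Hidden atoms might nevertheless produce these probabilities from finitely many tables. We will see that fair coins suffice for the second process. For the first, no finite set of tables suffices, even with noisy_or and max.

### 2.2. Bayesian logic programs

We recall the definitions of [KD01], restricted throughout to finite domains. A *program* $B$ is a finite set of range-restricted clauses $A\mid A_1,\dots,A_n$. Each predicate has a finite domain and a combining rule. Each clause has a table, which assigns to every joint state of the body a distribution for the head, called a *row*. Entries may be arbitrary reals in $[0,1]$.

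The random variables are the atoms of the least Herbrand model $\mathrm{LH}(B)$. A ground instance of a clause is *active* if its body lies in $\mathrm{LH}(B)$. The dependency graph has an edge from each body atom of an active instance to its head.

The program is *well-defined* if $\mathrm{LH}(B)\neq\emptyset$, the graph is acyclic, and every atom has finitely many ancestors. It then specifies a unique probability measure. The law of finitely many atoms is given by their *support network*, which consists of these atoms and their ancestors [KD01, Theorems 4.9 and 5.3].

Given the states of the parents of an atom, each active instance with that head supplies a row. We consider four rules for combining these rows. For a Boolean head, let $p_1,\dots,p_m$ be their entries for *true*.

- The *identity* requires $m=1$ and returns the row.
- The rule *noisy_or* gives *true* the probability $1-\prod_i(1-p_i)$.
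- The rule *max* gives *true* the probability $\max_i p_i$.
- The rule *mean*, on any domain, returns the average of the rows.

The first three are the rules used for finite domains in [KD01]. The noisy_or defined there is the special case with one body atom per clause and $p_i=0$ when that atom is false. For max, we let *false* receive the complementary probability. Averaging is also standard [Jae97].

**Definition 2.1** *(definable process).* A *process* over a finite set $D$ is a probability measure $\mu$ on $D^{\mathbb N}$. For a word $w\in D^*$, let $\mu(w)$ be the probability that the sequence begins with $w$. A program *defines* $\mu$ if the atoms `out(0)`, `out(s(0))`, … belong to its least Herbrand model and have joint law $\mu$.

Outside Section 7, defining programs are required to be well-defined.

### 2.3. Real parameters

For $\theta\in\mathbb R^d$, let $V(\theta)$ be the set of points of $\mathbb R^d$ that satisfy every polynomial equation over $\mathbb Q$ satisfied by $\theta$. For instance, $V(\sqrt2)=\{\pm\sqrt2\}$ and $V(\pi)=\mathbb R$. A point is *algebraic* if all its coordinates are.

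**Lemma 2.2.** *Fix $\theta\in\mathbb R^d$.*

1. *$V(\theta)$ is the zero set of a single $h\in\mathbb Z[t_1,\dots,t_d]$. Given $f\in\mathbb Q[t_1,\dots,t_d]$, one can decide whether $f(\theta)=0$, and whether $f>0$ on $V(\theta)\cap[0,1]^d$.*
2. *For every neighbourhood $U$ of $\theta$, the set $U\cap V(\theta)$ contains an algebraic point. If $f(\theta)$ is transcendental, then every real algebraic number close enough to $f(\theta)$ is the value of $f$ at such a point.*

*Proof.* Let $h$ be the sum of the squares of finitely many generators, with integer coefficients, of the ideal of polynomials vanishing at $\theta$. We have $f(\theta)=0$ if and only if $f$ vanishes on $V(\theta)$. Both questions are therefore decidable by Fact A.1.

For the second part, shrink $U$ to an open box with rational corners. By Fact A.1, $f(U\cap V(\theta))$ is a finite union of algebraic points and intervals with algebraic endpoints. A transcendental member is thus an interior point. The set $U\cap V(\theta)$, and its nonempty fibres over algebraic values, contain algebraic points, again by Fact A.1. □

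The algorithms in part 1 need only the fixed polynomial $h$. The point $\theta$ need not be computable.

## 3. Presenting Processes by Polynomials

Let $\Lambda$ be $\mathbb Z[\frac12]$ or $\mathbb Q$. A map $w\mapsto f_w$ between finite objects is *limit computable* if there is a computable map $(w,s)\mapsto f_{w,s}$ such that, for each $w$, $f_{w,s}=f_w$ for all large $s$.

**Definition 3.1** *(presentation).* A *$\Lambda$-presentation* of $\mu$ consists of a point $\theta\in\mathbb R^d$, $d\ge0$, and polynomials $f_w\in\Lambda[t_1,\dots,t_d]$ with $f_w(\theta)=\mu(w)$ for all $w\in D^*$. It is

- *(limit) computable* if $w\mapsto f_w$ is;
- *positive* if all $\theta_i>0$ and all coefficients of all $f_w$ are nonnegative;
- *robust* if there is one neighbourhood $U$ of $\theta$ such that $f_w>0$ on $U\cap V(\theta)$ whenever $\mu(w)>0$.

A positive $\mathbb Z[\frac12]$-presentation exists precisely when the numbers $\mu(w)$ lie in a finitely generated subsemiring of $[0,\infty)$.

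**Example 3.2.** Independent tosses of a coin with bias $\theta\in(0,1)$ have the robust presentation $f_w=t^i(1-t)^j$, where $w$ has $i$ ones and $j$ zeros. Every presentation at an algebraic point $\theta$ is robust, since $V(\theta)$ is then finite. □

We define three classes of processes by the rules that a defining program may use.

| class | rules allowed | $\Lambda$ | effectivity |
|---|---|---|---|
| $\mathsf{ID}$ | identity | $\mathbb Z[\frac12]$ | computable |
| $\mathsf{OR}$ | identity, noisy_or, max | $\mathbb Z[\frac12]$ | limit computable |
| $\mathsf{MEAN}$ | identity, noisy_or, max, mean | $\mathbb Q$ | limit computable |

**Theorem 3.3** *(characterization). For each row of the table and each process $\mu$, the following are equivalent:*

1. *$\mu$ belongs to the class.*
2. *$\mu$ has a positive $\Lambda$-presentation of the stated effectivity.*
3. *$\mu$ has a robust $\Lambda$-presentation of the stated effectivity.*

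*In the last two rows, either one of noisy_or and max may be dropped without changing the class.*

The implication 2 ⇒ 3 holds with $U=(0,\infty)^d$. The next two sections prove 1 ⇒ 2 and 3 ⇒ 1.

## 4. From Programs to Presentations

*Proof of 1 ⇒ 2.* Let $B$ define $\mu$, and let $\theta$ list the positive entries of its tables. Every entry of a combined row is a polynomial in $\theta$ with nonnegative coefficients, and these are integers unless mean is used. This is clear for identity and mean. The rule max selects one of its input rows, and the selection depends only on the order of the finitely many table entries. For noisy_or, write $\bar p_i$ for the table entry $1-p_i$. The combined entries are

$$\prod_i\bar p_i\qquad\text{and}\qquad\sum_i p_i\prod_{j<i}\bar p_j ,$$

where the instances are taken in a fixed computable order.

Let $T$ be the immediate consequence operator of $B$. Define a network $N_s$ on the atoms of $T^s(\emptyset)$ by using only the instances whose bodies lie in $T^{s-1}(\emptyset)$. By range restriction, $N_s$ is finite and can be computed from $s$. It is acyclic, being part of the dependency graph.

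If $N_s$ contains the first $|w|$ output atoms, take their support network within $N_s$. Sum the products of the combined entries over all joint states that agree with $w$, and call the resulting polynomial $f_{w,s}$. Otherwise put $f_{w,s}=0$.

An instance is determined by its clause and its body atoms. Hence the true support network of these outputs involves finitely many active instances, and all of them are present in $N_s$ for large $s$. So $f_{w,s}$ is eventually a fixed polynomial $f_w$ with $f_w(\theta)=\mu(w)$. This presentation is positive and limit computable.

If only the identity is used, an atom of $N_s$ already has its unique active instance. Then $f_{w,s}$ is final as soon as the outputs appear, and the presentation is computable. □

## 5. From Presentations to Programs

Fix a robust $\Lambda$-presentation of $\mu$. Choose a closed dyadic cube that contains $\theta$ and lies in $U$. The substitution $t_i\mapsto 2^{-k}(m_i+t_i)$, with suitable integers $k$ and $m_i$, lets us assume that this cube is $[0,1]^d$. Put

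$$K=V(\theta)\cap[0,1]^d,\qquad R=\Lambda[\theta]\subset\mathbb R .$$

The set $K$ is compact and contains $\theta$. An element $f(\theta)$ of $R$ determines the function $f|_K$, independently of the choice of $f$. We write $r\gg0$ if the function of $r$ is strictly positive on $K$. Robustness says that each $\mu(w)$ is either $0$ or $\gg0$. By Lemma 2.2, equality and $\gg$ are decidable in $R$.

A *good vector* is a finite vector over $R$ whose entries are $\gg0$ and sum to $1$.

### 5.1. Avoiding division

The chain rule would generate the next letter with probability $\mu(wx)/\mu(w)$, but this quotient usually lies outside $R$. We avoid the division by carrying one hidden bit. Its joint probability with the past is a power of two, and it absorbs the error made by approximating the quotient.

For $\mu(w)>0$, let $\delta_w$ be the largest number $2^{-j}$, $j\geq1$, with $\mu(w)-\delta_w\gg0$. It exists by compactness. Put

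$$\nu(w,1)=\delta_w,\qquad \nu(w,0)=\mu(w)-\delta_w .$$

**Lemma 5.1.** *Let $\mu(w)>0$. There are good vectors $q_{w,0}$ and $q_{w,1}$, indexed by the pairs $(x,e)\in D\times\{0,1\}$ with $\mu(wx)>0$, such that*

$$\nu(w,0)\,q_{w,0}(x,e)+\nu(w,1)\,q_{w,1}(x,e)=\nu(wx,e).\tag{5.1}$$

*Proof.* The functions $y(x,e)=\nu(wx,e)/\mu(w)$ are continuous and positive on $K$, and they sum to $1$. By the Weierstrass theorem and the density of $\Lambda$ in $\mathbb R$, the vector $y$ can be approximated uniformly on $K$ by vectors $q_{w,0}$ over $R$. We make their sum exactly $1$ by defining the last entry as the complement of the others. Set

$$q_{w,1}(x,e)=q_{w,0}(x,e)+\delta_w^{-1}\bigl(\nu(wx,e)-\mu(w)\,q_{w,0}(x,e)\bigr).$$

This lies in $R$ because $\delta_w^{-1}$ is an integer. The entries sum to $1$, and (5.1) holds. As $q_{w,0}$ tends to $y$ uniformly on $K$, so does $q_{w,1}$. Both are therefore good if the approximation is close enough. □

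Take a fair bit $F_0$ and *dice* $Y_{w,e}$ with laws $q_{w,e}$, all independent. If $\mu(w)=0$, let $Y_{w,e}$ be any constant in $D\times\{0,1\}$. Define

$$(X_n,F_{n+1})=Y_{X_0\cdots X_{n-1},\,F_n}.\tag{5.2}$$

For the empty word, $\delta=\frac12$. The event $\{X_0\cdots X_{n-1}=w,\ F_n=e\}$ involves only $F_0$ and dice of words shorter than $w$. By induction and (5.1), it has probability $\nu(w,e)$ whenever $\mu(w)>0$. Thus $(X_n)$ has law $\mu$.

### 5.2. Making dice from coins

The *basic coins* are those with biases $0,\frac12,1,\theta_1,\dots,\theta_d$. If $\Lambda=\mathbb Q$, we also allow all biases $1/n$. The next lemma adapts the classical Bernstein–Pólya positivity argument (cf. [Kri64, MP05]).

**Lemma 5.2.** *Every good vector $(r_1,\dots,r_l)$ is the law of a function of finitely many independent basic coins.*

*Proof.* Write $r_j=f_j(\theta)$ with $f_j\in\Lambda[t]$ and $\sum_jf_j=1$. We first make these polynomials positive on the whole cube.

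Choose a continuous $\chi:[0,1]^d\to[0,1]$ that equals $1$ near $K$ and vanishes wherever some $f_j\le0$. The functions $\tilde f_j=\chi f_j+(1-\chi)/l$ are positive on the cube and sum to $1$. With $h$ as in Lemma 2.2, the quotient $(\tilde f_j-f_j)/h$, taken to be $0$ near $K$, is continuous on the cube. For $j<l$, approximate it uniformly by $k_j\in\Lambda[t]$, and put

$$g_j=f_j+k_jh,\qquad g_l=1-\sum_{j<l}g_j .$$

Then $g_j(\theta)=r_j$. If the approximations are close enough, all $g_j$ are positive on the cube.

For large $n$, multiply each monomial by powers of $t_i+(1-t_i)$ to obtain

$$g_j=\sum_{a\in\{0,\dots,n\}^d}c_{a,j}\prod_i t_i^{a_i}(1-t_i)^{n-a_i},\qquad c_{a,j}\in\Lambda .$$

Here $\sum_jc_{a,j}=M_a:=\prod_i\binom n{a_i}$. A monomial $t^b$ contributes $\prod_i\binom{a_i}{b_i}/\binom n{b_i}=(a/n)^b+O(1/n)$ to $c_{a,j}/M_a$. Hence $c_{a,j}/M_a=g_j(a/n)+O(1/n)$ uniformly in $a$, and we can fix $n$ so that all $c_{a,j}>0$.

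Let $L$ be the least common denominator of the $c_{a,j}$. Toss each coin $\theta_i$ exactly $n$ times, and draw a uniform element of $\{1,\dots,L\}$. The latter needs only fair coins if $\Lambda=\mathbb Z[\frac12]$, and coins of biases $1/L,1/(L-1),\dots,1/2$ otherwise. There are $LM_a$ outcomes with head counts $a$, each of probability $L^{-1}\prod_i\theta_i^{a_i}(1-\theta_i)^{n-a_i}$. Assign $Lc_{a,j}$ of them to the value $j$. That value then has probability $g_j(\theta)=r_j$. □

### 5.3. Turning circuits into clauses

**Definition 5.3** *(listing).* A *listing* is a computable sequence of instructions about numbered Boolean gates. An instruction does one of the following:

- it declares a gate to be an independent coin of bias $0,\frac12,1$ or some $\theta_i$;
- it declares a gate to be the *nand* of two distinct gates;
- it declares a gate to be an *or-gate* or a *mean-gate*;
- it *links* a gate to an or-gate or mean-gate, as one more input;
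- it names $b$ gates whose values encode the $n$-th output, in a fixed $b$-bit code for $D$.

Every gate mentioned is declared exactly once, every output is named exactly once, and every or-gate and mean-gate receives a link. There is no infinite backward path along inputs. An or-gate is true if some input is true. A mean-gate is true with probability equal to the fraction of its links that carry *true*. The listing is *locally finite* if each gate has finitely many ancestors and receives finitely many links.

A gate may receive a link long after other gates have been wired to read it. This is the source of the extra power of combining rules.

**Lemma 5.4.** *The output process of a locally finite listing is defined by a well-defined program. Besides the identity, it needs one of noisy_or and max if there are or-gates, and mean if there are mean-gates.*

*Proof.* Take a deterministic register machine that runs forever and announces each instruction once. It does so by entering a dedicated state with the arguments in its first registers. We use the usual translation into clauses (cf. [Tär77]), with a clock as first argument:

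```
c_start(0,0,...,0).
c_q1(s(T),...,s(R),...) | c_q(T,...,R,...).      % q increments
c_q1(s(T),...,R,...)    | c_q(T,...,s(R),...).   % q decrements,
c_q2(s(T),...,0,...)    | c_q(T,...,0,...).      %   or jumps on zero
```

There is exactly one derivable machine atom for each time, and it heads exactly one active instance. These atoms form a chain. They are always true, and all other tables ignore them. Add the following clauses, with one copy of the first for each coin bias:

```
gate(G)   | c_coin(T,G,...).
gate(G)   | c_nand(T,G,G1,G2,...), gate(G1), gate(G2).
wire(G,T) | c_link(T,G,G1,...), gate(G1).
any(G)    | wire(G,T).
avg(G)    | wire(G,T).
gate(G)   | c_or(T,G,...), any(G).
gate(G)   | c_mean(T,G,...), avg(G).
out(N)    | c_out(T,N,G1,...,Gb,...), gate(G1), ..., gate(Gb).
```

The first table tosses the coin, the second computes nand, and the last decodes a letter. The other tables copy the last body atom. The predicate `any` has the rule noisy_or or max, both of which compute a disjunction here. The predicate `avg` has the rule mean. We omit the clauses for gate types that do not occur.

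By well-founded induction, all declared gates and all outputs lie in the least Herbrand model. Apart from `any` and `avg`, every atom heads exactly one active instance, so the identity applies. The `gate` atoms behave as the listing prescribes. The graph is acyclic, and local finiteness gives each atom finitely many ancestors. □

### 5.4. The construction

*Proof of 3 ⇒ 1.* Given $f_w$ and the $f_{wx}$, the objects of Lemmas 5.1 and 5.2 can be found by exhaustive search, because all conditions on them are equalities or relations $r\gg0$ in $R$. This produces, for each die $Y_{w,e}$, a finite nand circuit over basic coins. A coin of bias $1/n$ is a mean-gate with one constantly true link and $n-1$ constantly false links.

Suppose that the presentation is computable. List the circuits of all dice, on disjoint sets of coins. Also list circuits that compute each $X_n$ by (5.2) from $F_0$ and the finitely many dice with $|w|\le n$. This listing is locally finite and has no or-gates, so Lemma 5.4 applies.

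Suppose now that the presentation is limit computable. By Fact A.2, the circuit of each die is then the limit of a computable sequence of guesses. We may take every guess to be a finite circuit with the right number of output bits. Represent each bit of the die by an or-gate $g$. For the first guess, and whenever the guess changes, do the following:

1. List a fresh copy of the guessed circuit and a new or-gate $z$. Link *false* to $z$.
2. For each output bit $y$ of the copy, link $y\wedge\neg z$ to the corresponding gate $g$.
3. Link *true* to the gate $z$ of the previous copy, if there is one.

Each die receives finitely many copies, and all but the last are switched off. The gates $g$ therefore carry the output of the correct circuit. Different dice use disjoint coins, so they are independent. Interleave these instructions for all dice with the circuits for (5.2). The result is a locally finite listing with output law $\mu$, and Lemma 5.4 completes the proof of Theorem 3.3. □

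## 6. Examples of Definable and Undefinable Processes

### 6.1. Rational probabilities

**Corollary 6.1.** *Suppose that all $\mu(w)$ are rational, and regard $w\mapsto\mu(w)$ as a map to reduced fractions.*

1. *$\mu\in\mathsf{MEAN}$ if and only if this map is limit computable.*
2. *$\mu\in\mathsf{OR}$ if and only if it is limit computable and only finitely many primes divide the denominators.*
3. *$\mu\in\mathsf{ID}$ if and only if it is computable and only finitely many primes divide the denominators.*

*Proof.* For sufficiency, take $d=0$ in part 1. In parts 2 and 3, take $\theta=1/M$, where $M$ is the product of the primes.

Conversely, Lemma 2.2 lets us find the fraction $\mu(w)$ from $f_w$ by search. It also supplies an algebraic point $t\in V(\theta)$, and $f_w(t)=\mu(w)$ because $\mu(w)$ is rational. Choose an even $M$ such that all $Mt_i$ are algebraic integers. If $\Lambda=\mathbb Z[\frac12]$, then for each $w$ some $M^j\mu(w)$ is a rational algebraic integer, hence an integer. □

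It follows that
$$\mathsf{ID}\subsetneq\mathsf{OR}\subsetneq\mathsf{MEAN}.$$
The point mass on the characteristic sequence of the halting problem separates the first two classes. In particular, the answers to queries of a fixed well-defined program can be uncomputable. (The termination result in [KD01, Section 5.3] makes the further assumption that the AND/OR trees are finite.) Laplace's process separates the last two classes, since it has $\mu(1^n)=1/(n+1)$.

In [KD01] a combining rule may be an arbitrary algorithm. Over the rationals, two fixed rules already give all of this power.

**Corollary 6.2.** *Let a well-defined program have rational tables, and let its combining rules be any algorithms that map rational tables to rational tables. Its process is also defined by a program that uses only identity, noisy_or and mean, with table entries $0,\frac12,1$.*

*Proof.* The networks $N_s$ of Section 4 show that $\mu$ is rational and limit computable. Apply the construction of Section 5 with $d=0$. □

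### 6.2. Rotations

The next example shows that robustness is a real restriction. Let $\beta\in(0,1)$ be irrational and let $Z$ be uniform on $[0,1)$. The *Sturmian process* $\sigma_\beta$ is the law of

$$X_n=\lfloor Z+n\beta\rfloor-\lfloor Z+(n-1)\beta\rfloor .$$

**Theorem 6.3.** *If $\beta$ is algebraic, then $\sigma_\beta\in\mathsf{ID}$. If $\beta$ is transcendental, then $\sigma_\beta\notin\mathsf{MEAN}$.*

*Proof.* Prescribing a word confines $Z$ to a finite union of intervals whose endpoints are multiples of $\beta$ modulo $1$. So $\sigma_\beta(w)\in\mathbb Z+\beta\mathbb Z$, and the two coefficients are computable if $\beta$ is. For algebraic $\beta$, this presentation is robust by Example 3.2.

Conversely, take any robust presentation, with neighbourhood $U$. The polynomial $f_1$ of the word $1$ satisfies $f_1(\theta)=\beta$. The sum $X_0+\dots+X_{n-1}$ takes only the values $\lfloor n\beta\rfloor$ and $\lfloor n\beta\rfloor+1$, and it has mean $n\beta$. Thus both $n\beta-\lfloor n\beta\rfloor$ and $\lfloor n\beta\rfloor+1-n\beta$ are nonempty sums of positive word probabilities. These identities persist on $V(\theta)$, so

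$$\lfloor n\beta\rfloor<nf_1(t)<\lfloor n\beta\rfloor+1\qquad\text{for all }n\geq1\text{ and }t\in U\cap V(\theta).$$

Hence $f_1$ is constant on $U\cap V(\theta)$. By Lemma 2.2, $\beta$ is algebraic. □

For example, $\sigma_{1/\pi}$ has a computable presentation by linear polynomials. Yet it is not definable, even with $1/\pi$ in the tables.

### 6.3. Dirichlet priors

Let $k\ge2$, let $\alpha_1,\dots,\alpha_k>0$, and put $c=\sum_i\alpha_i$. Write $(x)_n=x(x+1)\cdots(x+n-1)$. Sampling under a Dirichlet prior gives the process

$$\mu_\alpha(w)=\frac{(\alpha_1)_{n_1}\cdots(\alpha_k)_{n_k}}{(c)_{|w|}},$$

where $n_i$ counts the letter $i$ in $w$. The processes of Section 2.1 have $\alpha=(1,1)$ and $\alpha=(\frac12,\frac12)$.

**Theorem 6.4.** *The following are equivalent: (i) $\mu_\alpha\in\mathsf{ID}$; (ii) $\mu_\alpha\in\mathsf{OR}$; (iii) $k=2$, and $\alpha_1,\alpha_2$ are rational non-integers whose sum is an integer.*

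*Proof.* Clearly (i) implies (ii). Assume (iii) and put $a=\alpha_1$. Expanding $p^i(1-p)^j$ shows that every word probability is an integer combination of the moments

$$\frac{(a)_n}{(c)_n}=\frac{(c-1)!}{(a-c+1)_{c-1}}\binom{a+n-1}{n+c-1}.$$

The first factor is a fixed rational. The binomial coefficient is a $p$-adic integer whenever $a$ is. Corollary 6.1 gives (i).

Now assume (ii). We derive (iii) in four steps.

*Step 1: reduction to a number field.* Take a $\mathbb Z[\frac12]$-presentation and append the $\alpha_i$ to the coordinates of $\theta$. By Lemma 2.2, choose an algebraic point $t\in V(\theta)$ near $\theta$. Let $\alpha'_i>0$ be its corresponding coordinates. If all $\alpha_i$ are algebraic, we can ensure $\alpha'=\alpha$. Otherwise we can make some $\alpha_i'$ irrational. The identities $(c)_{|w|}f_w(\theta)=\prod_i(\alpha_i)_{n_i}$ persist at $t$, so $\mu_{\alpha'}(w)=f_w(t)$.

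It thus suffices to prove (iii) under the following assumption. The $\alpha_i$ lie in a number field $E$, and there is a finite set $S$ of primes such that the $\alpha_i$ and all $\mu_\alpha(w)$ are integral at every prime ideal $\mathfrak p$ of $E$ not above $S$.

*Step 2: $c$ is rational.* Let $g\in\mathbb Z[x]$ be the primitive minimal polynomial of $-c$, of degree $\kappa$. Add to $S$ the primes dividing its leading coefficient or discriminant. Put $G_n=\prod_{0\le j<n}g(j)$, which is nonzero. With $\rho$ as in Fact A.3,

$$v_p(G_n)\le\sum_{i\geq1,\ p^i\le \max_{j<n}|g(j)|}\rho(p^i)\Bigl(\frac n{p^i}+1\Bigr).$$

Hence $v_p(G_n)=O(n)$ for $p\in S$. There are $O(n/\log n)$ primes below $2n$, so Fact A.3 also gives $\sum_{p<2n}v_p(G_n)\log p\le n\log n+O(n)$. Since $\log|G_n|=\kappa n\log n+O(n)$, we obtain

$$\sum_{p\ge2n}v_p(G_n)\log p\ \ge\ (\kappa-1)\,n\log n-O(n).\tag{6.1}$$

Consider the word probability $u_n=(\alpha_1)_n(\alpha_2)_n/(c)_{2n}$, with $2n>\max S$. Let $\mathfrak p$ lie above $p\ge2n$, and suppose $m=v_{\mathfrak p}((c)_n)>0$. At most one of $c,\dots,c+2n-1$ is divisible by $\mathfrak p$, so $v_{\mathfrak p}((c)_{2n})=m$. Each $(\alpha_i)_n/(c)_n$ is a word probability, so $v_{\mathfrak p}((\alpha_i)_n)\ge m$. Therefore $v_{\mathfrak p}(u_n)\ge m$.

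The norm of $c+j$ from $\mathbb Q(c)$ to $\mathbb Q$ is $g(j)$ divided by the leading coefficient of $g$. So the left side of (6.1) is at most

$$\sum_{\mathfrak p\text{ not above }S}v_{\mathfrak p}(u_n)\log N\mathfrak p\;=\sum_{v\text{ infinite or above }S}\log\|u_n\|_v,$$

where the equality is the product formula.

Each of the finitely many terms on the right is at most $O(n)$. At an infinite place, there is $C$ with $|\alpha_i+j|_v\le C(j+1)$ and $|c+j|_v\ge(j+1)/C$ for all $j\geq 0$, and $n!^2\le(2n)!$. At a place above $S$, the factors $\alpha_i+j$ are bounded. So are the numbers $g(j)/(c+j)$, which are values of a fixed polynomial over $E$. Hence $|(c)_{2n}|_v\ge C^{-n}|G_{2n}|_v\geq e^{-O(n)}$. Comparison with (6.1) gives $\kappa=1$.

*Step 3: the $\alpha_i$ are rational.* Let $\mathfrak p$ lie above $p\notin S$, and choose $0\le r<p$ with $c\equiv-r$ modulo $\mathfrak p$. Then $\mathfrak p$ divides $(c)_{r+1}$, and hence every $(\alpha_i)_{r+1}$. So $\alpha_i\equiv-r_i$ for some $0\le r_i\le r$.

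This holds for all $\mathfrak p$ above $p$. Thus the minimal polynomial of $\alpha_i$ splits into distinct linear factors modulo almost every prime. The asymptotic formula of Fact A.3 forces its degree to be $1$.

Moreover,
$$r_1+\dots+r_k\le r<p.\tag{6.2}$$
Otherwise we could choose $n_i\le r_i$ with sum $r+1$. Then $\mathfrak p$ would divide $(c)_{r+1}$ but not $\prod_i(\alpha_i)_{n_i}$, contradicting integrality.

*Step 4: two residue classes.* Let $N$ be a common denominator of the $\alpha_i$. Let $\langle x\rangle\in(0,1]$ be congruent to $x$ modulo $1$. For a large prime $p\equiv\pm1\pmod N$, the number $p\langle\pm\alpha_i\rangle-\alpha_i$ is an integer in $[0,p)$ congruent to $-\alpha_i$ modulo $p$. It therefore equals $r_i$.

Both residue classes contain infinitely many primes. Dividing (6.2) by $p$ and passing to the limit gives

$$\sum_i\langle\alpha_i\rangle\le1\qquad\text{and}\qquad\sum_i\langle-\alpha_i\rangle\le1 .$$

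Now $\langle x\rangle+\langle-x\rangle$ equals $2$ for integers and $1$ otherwise. Since $k\ge2$, we conclude that $k=2$, neither $\alpha_i$ is an integer, and both sums equal $1$. In particular, $c$ is an integer. □

So no Dirichlet prior on three or more outcomes is definable with the discrete rules of [KD01]. With averaging, the answer depends only on the total mass.

**Theorem 6.5.** *$\mu_\alpha\in\mathsf{MEAN}$ if and only if $c$ is algebraic.*

*Proof.* If $c$ is algebraic, each $1/(c+j)$ is a computable polynomial in $c$ over $\mathbb Q$. This gives a computable $\mathbb Q$-presentation at $\theta=\alpha$. It is robust, because $f_w(t)=\mu_t(w)>0$ for all $t\in V(\alpha)$ with positive coordinates.

Suppose that $c$ is transcendental and that $\mu_\alpha\in\mathsf{MEAN}$. Put $a=\alpha_1$, so that $0<a<c$. Some finitely generated $\mathbb Q$-algebra $A\subset\mathbb R$ contains $a$, $c$ and all $(a)_n/(c)_n$. A homomorphism $A\to\mathbb C$ that sends $c$ to $-n$ must annihilate $(a)_{n+1}$. So it sends $a$ into $\{0,-1,\dots,-n\}$.

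By Fact A.4, there is a nonzero $v\in\mathbb Q[a,c]$ such that every homomorphism $\mathbb Q[a,c]\to\mathbb C$ not annihilating $v$ extends to $A$. If $a$ and $c$ were algebraically independent, we could send $c$ to a suitable $-n$ and $a$ to a non-integer, which is impossible.

Thus $F(a,c)=0$ for an irreducible $F\in\mathbb Q[y,z]$ of positive degree in $y$. The element $v$ has finitely many zeros on the complex curve $F=0$. So for large $n$, the polynomial $F(y,-n)$ is nonconstant and has all its roots in $\{0,\dots,-n\}$.

Let $\gamma(x)$ be the largest real root of $F(y,-x)$. By Fact A.1, $\gamma$ is defined on a ray and $\gamma'$ has a limit $\lambda$. This limit is finite because $|\gamma(n)|\le n$. The integers $\gamma(n+1)-\gamma(n)$ converge to $\lambda$, so $\gamma(n)=\lambda n+j$ for large $n$, with $\lambda,j\in\mathbb Z$. Hence $y+\lambda z-j$ divides $F$, and irreducibility gives $a=j-\lambda c$.

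The bounds $-n\le\lambda n+j\le0$ leave two cases. If $\lambda=0$ and $j\le0$, then $a\le0$. If $\lambda=-1$ and $j\ge0$, then $a\ge c$. Both are impossible. □

## 7. Infinite Branching

To accommodate more Prolog programs, Kersting and De Raedt suggest allowing combining rules with infinitely many inputs [KD01, Section 7.2]. This change removes every restriction found above.

We read max as a supremum. In the program below there is no infinite backward path, and all atoms except coins are deterministic. Each atom is therefore a well-defined measurable function of the coins.

**Theorem 7.1.** *For each finite $D$ there is one infinitely branching program, using only identity and max and having one free coin bias $\theta$, that defines every process over $D$ as $\theta$ varies.*

*Proof.* By coding letters as blocks of bits, we may assume $D=\{0,1\}$. We use the familiar device of storing an oracle in the bias of a coin.

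Let $\pi_w=\mu(w1)/\mu(w)$, or $0$ if $\mu(w)=0$. Interleave binary expansions of all $\pi_w$ into one sequence $(y_i)_{i\ge1}$ by a fixed computable scheme, and put $\theta=\sum_i(1+y_i)4^{-i}$. All base-4 digits of $\theta$ are $1$ or $2$, so each digit is constant near $\theta$.

Build independent uniform variables $Z_n$ from fair coins, and let $X_n=1$ if and only if $Z_n<\pi_{X_0\cdots X_{n-1}}$. Then $(X_n)$ has law $\mu$. Define $X_{n,j}$ by the same recursion with every $Z_m$ and $\pi_w$ truncated to $j$ binary digits. Here the digits of $\pi_w$ are read from the frequency of heads in $j$ tosses of the $\theta$-coin, taking a base-4 digit $2$ as $1$ and any other digit as $0$.

Each $X_{n,j}$ is a computable function of finitely many coins, and this function does not depend on $\mu$. By the strong law of large numbers, almost surely each digit is eventually read correctly. Also, almost surely no $Z_m$ equals any $\pi_w$. Hence $X_{n,j}=X_n$ for all large $j$, and

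$$X_n=\bigvee_{m}\ \neg\bigvee_{j\ge m}\neg X_{n,j}\qquad\text{almost surely}.$$

This formula is a listing with or-gates. The clauses in the proof of Lemma 5.4 implement it, since local finiteness was used there only to obtain finite ancestor sets. □

## 8. Related Work

The expressive power of Bayesian logic programs has mostly been studied by comparison with other languages. Examples are the embeddings in [KD01], the translations of Puech and Muggleton [PM03], and the discussion in [VDB09]. Jaeger [Jae08] develops a general framework for such comparisons. We know of no earlier intrinsic description of the definable processes.

Closest in spirit are results that match a model of random computation with an algebraic class. Mossel and Peres [MP05] show that finite automata turn a coin of unknown bias into exactly the coins given by rational functions. They use Pólya's theorem, and Lemma 5.2 follows this line; its algebraic content is a case of Krivine's Positivstellensatz [Kri64]. Icard [Ica20] studies the distributions generated along the Chomsky hierarchy. In these models the number of tosses is unbounded, and with enough computing power every computable measure is reached (see [BP11, Theorem 3.4]).

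With boundedly many *fair* tosses per output, the probabilities are exactly computable dyadic rationals [BP11, Lemma 2.7]. This is the fair-coin case of the necessity part for $\mathsf{ID}$. Without effectivity, such simulations are continuous maps of Cantor space. Akin's good measures [Aki05] and the work of Dougherty, Mauldin and Yingst [DMY07] on Bernoulli measures concern when a finitely determined event can be split into pieces of prescribed sizes, and that viewpoint motivated Section 5.1. There the source measure is given. Theorem 3.3 instead determines when *some* finite set of real tables suffices, and what the combining rules contribute.

In Theorem 6.4, estimate (6.1) is the classical argument of Chebyshev and Nagell [Nag21]. The residue computation in Step 4 is of the kind used in Christol's criterion for globally bounded hypergeometric series [Chr86].

## 9. Conclusion

We have characterized the processes defined by well-defined Bayesian logic programs over finite domains. The logical component supplies computation, and noisy_or or max extends this to computation in the limit. The quantitative component supplies a finitely generated semiring, and averaging adds rational coefficients. No other restriction exists, and all of these are due to the requirement of finitely many ancestors.

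Two cases are not covered. One is mean in the absence of both noisy_or and max. The other is continuous domains, where the answer must depend on the densities allowed. Linear Gaussian clauses, as in the height model of [KD01], are a natural first case.

# Appendix

## A. Classical Results Used in the Proofs

**Fact A.1** *(Tarski; see [BCR98]).* The first-order theory of the ordered field $\mathbb R$ is decidable. Every nonempty subset of $\mathbb R^d$ that is definable in it without parameters contains an algebraic point. Such a subset of $\mathbb R$ is a finite union of algebraic points and intervals with algebraic or infinite endpoints. A function on a ray with a definable graph is eventually differentiable, with monotone derivative.

**Fact A.2** *(limit lemma [Sho59]).* A function on $\mathbb N$ is limit computable if and only if it is computable from the halting problem.

**Fact A.3** *(Nagell [Nag21]).* Let $g\in\mathbb Z[x]$ be primitive, irreducible and nonconstant, and let $\rho(m)$ count its roots modulo $m$. The numbers $\rho(p^i)$ are bounded by a constant depending only on $g$. If $p$ divides neither the leading coefficient nor the discriminant, then $\rho(p^i)=\rho(p)$. Moreover,
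$$\sum_{p\le x}\frac{\rho(p)\log p}{p}=\log x+O(1).$$

**Fact A.4** *([AM69, Proposition 5.23]).* Let $A_0\subset A$ be integral domains, with $A$ finitely generated over $A_0$. There is a nonzero $v\in A_0$ such that every homomorphism $\varphi:A_0\to\mathbb C$ with $\varphi(v)\ne0$ extends to $A$.
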